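\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
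\newcommand{\eps}{\epsilon}
\newcommand{\epsg}{\varepsilon_{\mathrm{gen}}}
\newcommand{\piest}{\pi_{\mathrm{est}}}
\newcommand{\ntot}{n_{\mathrm{tot}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\algname}{BiLin-Sieve}

\title{Optimal Rates for Bilinear Classes:\\ Elimination with Random Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the minimax sample complexity and regret of Bilinear Classes, up to logarithmic factors. For a class $\Hcal$ of rank $d$ and horizon $H$, whose discrepancy function has second moment at most $\sigma^2$, our algorithm finds an $\eps$-optimal policy from $\widetilde O(dH^2\sigma^2\ln|\Hcal|/\eps^2)$ trajectories. This is a factor $dH^3$ below the bound of Du et al.\ (2021). With on-policy estimation, its expected regret over $T$ episodes is $\widetilde O(H\sigma\sqrt{dT\ln|\Hcal|})$, where the best previous rate was $T^{2/3}$. Neither result assumes Bellman completeness. We prove matching lower bounds, and show that $T^{2/3}$ is the optimal rate for general estimation policies. The upper bounds extend to the RKHS setting and to low Bellman eluder dimension. They also reduce the sample complexity of learning with low Bellman rank, under realizability alone, from quadratic to linear in the rank.
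\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a large state space relies on a class of hypotheses about the optimal value function. The most basic requirement on this class is \emph{realizability}: one of the hypotheses is correct. Realizability does not by itself permit efficient learning, but it does when the errors of the hypotheses have low rank. This was shown for the Bellman rank by \citet{jiang2017}, and for the more general Bilinear Classes by \citet{du2021}.

These guarantees are weaker than those available under \emph{Bellman completeness}, which requires the class to be closed under the Bellman operator. With completeness, the sample complexity is linear in the rank $d$, and on-policy estimation gives $\sqrt T$ regret \citep{jin2021}. Without it, the known sample complexity is quadratic in $d$, and the known regret for general Bilinear Classes is $T^{2/3}$ \citep{liu2025b}. \citet{du2021} raised the problem of regret bounds without completeness, and \citet{foster2023} singled out the absence of a $\sqrt T$ bound for Bilinear Classes as an open question.

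We ask whether these gaps are a real cost of dropping completeness.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|c|}
\hline
Problem & Previous bound & This work & Shown tight\\
\hline
Bilinear Class, trajectories & $d^2H^7L/\eps^2$ \citep{du2021} & $dH^4L/\eps^2$ & \checkmark\\
\hline
Bilinear Class, on-policy regret & $T^{2/3}$ \citep{liu2025b} & $\sqrt{dH^4LT}$ & \checkmark\\
\hline
Bilinear Class, general regret & $(d^2H^8L)^{1/3}T^{2/3}$ \citep{du2021} & $(dH^5L)^{1/3}T^{2/3}$ & \checkmark\\
\hline
$Q$-Bellman rank, trajectories & $d^2H^5L/\eps^2$ \citep{jin2021} & $dH^4L/\eps^2$ & \\
\hline
$V$-Bellman rank, trajectories & $d^2H^5|\Acal|L/\eps^2$ \citep{jiang2017} & $dH^4|\Acal|L/\eps^2$ & \\
\hline
\end{tabular}}
\caption{Rates without completeness, omitting logarithmic factors. Here $L=\ln|\Hcal|$, and all bounds are converted to rewards in $[0,1]$ per step. The first three rows take $\sigma=H+1$. The previous bound in the second row shows only the dependence on $T$, and that in the third row comes from explore-then-commit. Tightness is in the sense of Theorem~\ref{thm:lower}.}
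\label{tab:rates}
\end{table}

\paragraph{Our Contributions.}
We show that both gaps can be closed. Our algorithm, \algname, draws a surviving hypothesis at random, favoring optimistic ones. It runs the corresponding policy for a \emph{random} number of episodes, and discards the hypotheses that this batch refutes. The batch size has tail $1/n$, and hence only a logarithmic mean. Even so, a hypothesis with error $e$ is discarded with probability proportional to $e^2$. This supplies the control of squared errors for which earlier algorithms used completeness.

The results are as follows (see also Table~\ref{tab:rates}).
\begin{itemize}
\item \emph{Sample complexity linear in the rank:} $\widetilde O(dH^2\sigma^2\ln|\Hcal|/\eps^2)$ trajectories suffice, for any estimation policies. The norms of the bilinear factors do not appear, even logarithmically (Theorem~\ref{thm:finite} and Corollary~\ref{cor:finite}).
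\item \emph{Square-root regret:} Every on-policy Bilinear Class admits expected regret $\widetilde O(H\sigma\sqrt{dT\ln|\Hcal|})$.
\item \emph{Matching lower bounds:} Both rates are optimal jointly in their parameters, once $|\Hcal|$ exceeds a fixed polynomial in $d,H,\sigma$. For general estimation policies, no regret bound of the form $\mathrm{poly}(d,H,\sigma,\ln|\Hcal|)\sqrt T$ is possible, and we give the optimal $T^{2/3}$ rate (Theorem~\ref{thm:lower}).
\item \emph{Non-parametric and nonlinear classes:} The rank can be replaced by the critical information gain (Theorem~\ref{thm:rkhs}) or by an eluder dimension (Theorem~\ref{thm:eluder}).
\end{itemize}
We measure the size of $\Hcal$ by its cardinality or a covering number, whereas \citet{du2021} use a uniform convergence rate. Remark~\ref{rem:uniform} explains why a change of this kind is necessary.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:setting} and~\ref{sec:bilinear} give the definitions. Section~\ref{sec:alg} contains the algorithm, the main theorems and the analysis. Section~\ref{sec:eluder} treats the eluder dimension, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:proofs} completes the proofs of the corollaries, and Appendix~\ref{app:lower} proves the lower bounds.

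\section{Related Work: Rates and Techniques}
\label{sec:related}

\paragraph{Rates without Completeness.}
OLIVE \citep{jiang2017,jin2021} and BiLin-UCB \citep{du2021} collect about $dH$ batches, each of size proportional to $d\ln|\Hcal|/\eps^2$. For the regret in Bilinear Classes, \citet{foster2023} obtained $T^{3/4}$ on-policy and $T^{5/6}$ off-policy. \citet{liu2025b} improved these rates to $T^{2/3}$ and $T^{7/9}$, in a framework that also allows adversarial rewards.

Square-root regret is known in special cases. \citet{dong2020} obtained it for low $V$-Bellman rank, for classes closed under concatenation. Their bound grows linearly in the rank, and so gives a quadratic sample complexity. It uses the special form of the $V$-Bellman error, and our results do not subsume it. \citet{liu2025a} obtained square-root regret for the linear $Q^\star/V^\star$ model.

\paragraph{Rates under Stronger Assumptions.}
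Under completeness, GOLF \citep{jin2021} needs $\widetilde O(dH^4\ln|\Hcal|/\eps^2)$ trajectories for $Q$-Bellman rank $d$, and has the corresponding $\sqrt T$ regret. We reach these rates without that assumption. \citet{foster2021} give $\sqrt T$ regret for on-policy Bilinear Classes in terms of the size of a class of full \emph{models}, which can be much larger than $\Hcal$.

\paragraph{Techniques.}
Several of our ingredients are known. Weighting hypotheses by the exponential of their predicted value is the idea of feel-good Thompson sampling \citep{zhang2022}, which \citet{foster2023} applied to Bilinear Classes with a fixed batch size. The decoupling inequality goes back to \citet{russo2016} and \citet{zhang2022}; see \citet{foster2021} for Bilinear Classes. Measuring progress by the weight of the version space is the halving argument \citep{littlestone1988}. Spending effort $n$ with frequency $1/n$ is Levin's work investment strategy \citep[Chapter~8]{goldreich2017}, and a similar randomization is used in multilevel Monte Carlo \citep{rhee2015}. Our contribution to the upper bounds is the observation that this randomization, combined with hard elimination, controls the squared average Bellman error at only a logarithmic cost.

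\section{Setting}
\label{sec:setting}

An episodic MDP $\Mcal$ has states $\Scal$, actions $\Acal$, horizon $H$, transition kernels $P_h$ and a fixed initial state $s_0$. Steps are indexed by $[H]=\{0,\dots,H-1\}$. At step $h$ the learner observes $o_h=(r_h,s_h,a_h,s_{h+1})$, where the reward $r_h\in[0,1]$ has mean $r(s_h,a_h)$. We write $V^\pi$ for the expected total reward of a policy $\pi$ from $s_0$, $V^\star$ for its maximum, and $Q_h^\star$ for the optimal state-action value function.

\paragraph{Performance Measures.}
A policy $\pi$ is $\eps$-optimal if $V^\star-V^\pi\le\eps$. If a learner follows $\pi_t$ in episode $t$, its expected regret is $\Reg(T)=\E\sum_{t=1}^T(V^\star-V^{\pi_t})$. As in \citet{du2021}, we count trajectories and do not restrict computation.

\paragraph{Notation.}
The letter $c$ denotes a positive absolute constant. The notation $\widetilde O$ hides factors polylogarithmic in $d,H,\sigma,T,1/\eps,1/\delta$, in $\ln|\Hcal|$, and in any norm bounds that are assumed. For a positive semidefinite $\Sigma$, we put $\|x\|_\Sigma^2=\langle x,\Sigma x\rangle$.

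\section{Bilinear Classes}
\label{sec:bilinear}

\paragraph{Hypothesis Classes.}
Each $f\in\Hcal$ specifies functions $Q_{h,f}$ and $V_{h,f}(s)=\max_aQ_{h,f}(s,a)$, with $V_{H,f}=0$, and a greedy policy $\pi_f$. The class may be value-based or model-based, and we need no product structure. It is \emph{realizable} if some $f^\star\in\Hcal$ has $Q_{h,f^\star}=Q_h^\star$ for all $h$. We denote the predicted value and the suboptimality of $f$ by
\[
V_f:=V_{0,f}(s_0),\qquad \Delta(f):=V^\star-V^{\pi_f}.
\]
We assume $V_f\in[0,H]$, since other hypotheses can be discarded in advance.

\subsection{Warmup: the second factor of $d$}

This subsection is informal and is not used in the proofs. Suppose that running $\pi_f$ gives a noisy observation of column $f$ of a matrix $A(g,f)$ of rank $d$. The row of the true hypothesis is zero, and bad hypotheses have diagonal entries of size $\eps$. If $f$ and $g$ are independent draws from a distribution over bad hypotheses, low rank forces $\E A(g,f)^2\gtrsim\eps^2/d$.

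This can happen in different ways. At one extreme, a $1/d$ fraction of the entries have size $\eps$. Halving the set of bad hypotheses then takes $d$ batches of size $1/\eps^2$. At the other extreme, most entries have size $\eps/\sqrt d$. Halving then takes one batch of size $d/\eps^2$. Either case costs $d/\eps^2$. An algorithm with a fixed batch size must use the large batch to handle the second case, and so pays $d^2/\eps^2$ in the first. A random batch size lets us divide the budget evenly among all the scales.

\subsection{The definition}

Fix an estimation policy $\piest(f)$ for each $f\in\Hcal$. Let $\mu_{f;h}$ be the law of $o_h$ when $a_0,\dots,a_{h-1}$ are chosen by $\pi_f$ and $a_h$ by $\piest(f)$. One trajectory gives one sample from $\mu_{f;h}$. Estimation is \emph{on-policy} if $\piest(f)=\pi_f$ for all $f$. Given a discrepancy function $\ell_f(o_h,g)$, which may depend on $h$, put
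\[
\Ecal_h(g,f):=\big|\E_{o\sim\mu_{f;h}}[\ell_f(o,g)]\big|.
\]

\begin{definition}[Bilinear Class, \citealp{du2021}]
\label{def:bilinear}
The tuple $(\Hcal,\ell,\piest,\Mcal)$ is a Bilinear Class if $\Hcal$ is realizable and there are maps $W_h,X_h$ from $\Hcal$ to a Hilbert space $\Vcal$ such that, for all $f,g\in\Hcal$ and $h\in[H]$,
\begin{align}
\big|\E_{\pi_f}[Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})]\big|&\le\Ecal_h(f,f),\label{eq:dominate}\\
\Ecal_h(g,f)&=\big|\langle W_h(g)-W_h(f^\star),X_h(f)\rangle\big|.\label{eq:factor}
\end{align}
We say that it has rank $d$ if we can take $\Vcal=\R^d$.
\end{definition}

The learner knows $\Hcal$, $\ell$ and $\piest$, but not $W_h$ or $X_h$. We write $\Xcal_h=\{X_h(f):f\in\Hcal\}$ and $\Xcal=(\Xcal_h)_{h\in[H]}$. Since $\pi_f$ is greedy, the expectations in \eqref{eq:dominate} telescope to $V_f-V^{\pi_f}$. Hence
\begin{equation}
\label{eq:telescope}
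V_f-V^{\pi_f}\le\sum_{h\in[H]}\Ecal_h(f,f).
\end{equation}

\section{The Algorithm and Theory}
\label{sec:alg}

Algorithm~\ref{alg:main} works on a finite set $\Gcal\subseteq\Hcal$. Each round examines one hypothesis at one step, and tests all surviving hypotheses on the resulting batch by a median-of-means rule. The data are then discarded. After step $h_k$, each episode is completed by following $\pi_{f_k}$.

\begin{algorithm}[t]
\caption{\algname}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: finite set $\Gcal$, noise level $\sigma$, a power of two $m$, number of rounds $K$, number of blocks $b$, rate $\eta$. Set $G_0=\Gcal$.
\FOR{$k=0,1,\dots,K-1$}
\STATE Let $p_k$ be the distribution on $G_k$ with $p_k(g)\propto\exp(\eta kV_g)$.
\STATE Independently draw $f_k\sim p_k$, a uniform $h_k\in[H]$, and $n_k\in\{1,2,4,\dots,m\}$ with
\[
\PP(n_k\ge n)=1/n\qquad\text{for }n=1,2,4,\dots,m.
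\]
\STATE Collect $b$ blocks, each of $n_k$ independent samples from $\mu_{f_k;h_k}$.
\STATE A block \emph{flags} $g$ if its average of $\ell_{f_k}(\cdot,g)$ has absolute value at least $3\sigma/\sqrt{n_k}$. \emph{Reject} $g$ if at least $b/2$ blocks flag it.
\STATE Let $G_{k+1}$ consist of the members of $G_k$ that were not rejected. If there are none, set $G_{k+1}=\Gcal$.
\ENDFOR
\STATE \textbf{return} $\widehat f=f_k$ for a uniformly random $k\in[K]$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Theory: Optimal Rates in Bilinear Classes}

The following moment condition is in force for all our upper bounds.

\begin{assumption}[Second moment]
\label{ass:moment}
There is a known $\sigma\ge1$ such that $\E_{o\sim\mu_{f;h}}[\ell_f(o,g)^2]\le\sigma^2$ for all $f,g\in\Hcal$ and $h\in[H]$.
\end{assumption}

In particular, $\Ecal_h(g,f)\le\sigma$. For infinite classes we need a finite subclass that contains a nearly correct hypothesis.

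\begin{definition}
\label{def:cover}
A finite set $\Gcal\subseteq\Hcal$ is \emph{$\rho$-realizable} if it contains some $g^\circ$ with $V_{g^\circ}\ge V^\star-\rho$ and $\Ecal_h(g^\circ,f)\le\rho$ for all $f\in\Gcal$ and $h\in[H]$.
\end{definition}

If $\Hcal$ is finite, we can take $\Gcal=\Hcal$ and $g^\circ=f^\star$. Otherwise, any subset of $\Hcal$ that covers the values $V_g$ and the functions $\ell_f(\cdot,g)$ to uniform accuracy $\rho$ will do.

\paragraph{Parameters.}
Fix a power of two $m\ge1$ and put $\rho=\sigma/\sqrt m$. Let $\Gcal$ be $\rho$-realizable, and let $L\ge\max\{1,\ln|\Gcal|\}$ be an integer. Given a number $D\ge H$, set
\begin{equation}
\label{eq:params}
K=mL,\qquad b=\lceil16\ln(2K)\rceil,\qquad\eta=\frac1{5\sigma\sqrt{DHm}}.
\end{equation}
We have $\PP(n_k=n)=1/(2n)$ for each power of two $n<m$, and $\PP(n_k=m)=1/m$. So $\E n_k=1+\frac12\log_2m$, and the expected number of trajectories is
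\begin{equation}
\label{eq:ntot}
\ntot:=Kb\big(1+\tfrac12\log_2m\big)\le c\,mL\ln^2(2mL).
\end{equation}

We begin with finite rank.

\begin{theorem}[Finite-dimensional case]
\label{thm:finite}
Consider a Bilinear Class of rank $d$. Run Algorithm~\ref{alg:main} with the parameters \eqref{eq:params} and $D=dH$. It uses $\ntot$ trajectories in expectation, and
\[
\E\big[V^\star-V^{\pi_{\widehat f}}\big]\le23H\sigma\sqrt{d/m}.
\]
If estimation is on-policy, the expected regret of the entire run is at most $\ntot$ times this bound.
\end{theorem}

For finite classes, choosing $m$ gives the rates announced in the introduction.

\begin{corollary}[Finite-dimensional, finite hypothesis case]
\label{cor:finite}
Consider a Bilinear Class of rank $d$ with $1<|\Hcal|<\infty$, and let $L=\lceil\ln|\Hcal|\rceil$.
\begin{enumerate}
\item[(a)] Let $\eps\in(0,H]$ and $\delta\in(0,1/3)$. With probability at least $1-\delta$, one can find $f\in\Hcal$ with $\Delta(f)\le\eps$ from at most
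\[
c\,\frac{dH^2\sigma^2}{\eps^2}\Big(L\ln^2\frac{2dH\sigma L}{\eps}+\ln\frac1\delta\Big)\ln\frac1\delta
\]
trajectories.
\item[(b)] If estimation is on-policy, one can achieve $\Reg(T)\le cH\sigma\sqrt{dLT}\,\ln^2(2T)$.
\item[(c)] For any estimation policies, one can achieve $\Reg(T)\le cH(d\sigma^2L)^{1/3}T^{2/3}\ln^2(2T)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:proofs}. Part (a) uses a repetition argument (Lemma~\ref{lem:boost}), which also gives high-probability versions of the suboptimality bounds below.

For the non-parametric case, recall the maximum information gain of a set $\Ycal\subseteq\Vcal$, and the critical information gain of \citet{du2021}:
\begin{align*}
\gamma_n(\lambda;\Ycal)&=\sup_{x_1,\dots,x_n\in\Ycal}\ln\det\Big(I+\frac1\lambda\sum_{i=1}^nx_ix_i^\top\Big),\\
\widetilde\gamma(\lambda;\Xcal)&=\min\Big\{n\ge1:\ n\ge\sum_{h\in[H]}\gamma_n(\lambda;\Xcal_h)\Big\}.
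\end{align*}
For a single set $\Ycal$, we define $\widetilde\gamma(\lambda;\Ycal)$ in the same way with one term in the sum.

\begin{theorem}[RKHS case]
\label{thm:rkhs}
Consider a Bilinear Class with $\|W_h(f)\|\le B_W$ for all $f$ and $h$. Suppose that
\[
D=\max\big\{H,\ \widetilde\gamma(\rho^2/B_W^2;\Xcal)\big\}
\]
is finite, and run Algorithm~\ref{alg:main} with the parameters \eqref{eq:params}. It uses $\ntot$ trajectories in expectation, and
\[
\E\big[V^\star-V^{\pi_{\widehat f}}\big]\le23\rho\sqrt{DH}.
\]
If estimation is on-policy, the expected regret of the entire run is at most $\ntot$ times this bound. The same holds with any larger value of $D$.
\end{theorem}

To compare with Theorem~5.2 of \citet{du2021}, take $\Hcal$ finite and $|\ell|\le\sigma$. A batch of $K=mL$ samples then has generalization error $\epsg$ of order $\rho$. Write $\widetilde d$ for the critical information gain, and ignore logarithms and constant factors in its scale. Their theorem gives suboptimality $H\rho\sqrt{\widetilde d}$ from $H\widetilde d$ such batches. For $\widetilde d\ge H$, Theorem~\ref{thm:rkhs} gives suboptimality $\rho\sqrt{H\widetilde d}$ at the cost of \emph{one} batch.

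\begin{remark}
\label{rem:uniform}
This improvement cannot be stated in terms of $\epsg$ alone. Consider the linear bandit on the unit ball of $\R^d$, with Bernoulli rewards of mean $\frac12+\langle\theta,a\rangle$ and $\|\theta\|\le\frac12$. It is a Bilinear Class of rank $d$, with $H=1$ and $\ell(o,\theta)=\frac12+\langle\theta,a\rangle-r$. The uniform deviation of $\ell$ on $n$ samples is at most $\|\bar a-\E a\|+|\bar r-\E r|$, which is $O(1/\sqrt n)$ in every dimension. Yet finding an $\eps$-optimal action takes $\Omega(d^2/\eps^2)$ samples for small $\eps$ \citep{wagenmaker2022}. So a theorem that sees $\Hcal$ only through $\epsg$ must be quadratic in $d$.
\end{remark}

Our last theorem in this section shows that Corollary~\ref{cor:finite} is tight.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $\sigma\ge1$, and let $d\ge1$, $H\ge2$, $N\ge2$ and $T\ge d\sigma^2\ln N$ be integers. In each case below there are a class $\Hcal$ of size $dN\le N^2$, a discrepancy with $|\ell|\le\sigma$, estimation policies, and a family of MDPs. Each MDP forms a Bilinear Class of rank $d$ with these objects, and every algorithm has the following behavior on some MDP in the family.
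\begin{enumerate}
\item[(a)] Suppose $\sqrt N\ge192\,dH\sigma^2\ln N$. Then estimation is on-policy, and
\[
\Reg(T)\ge\tfrac3{128}H\sigma\sqrt{dT\ln N}.
\]
Moreover, with probability at least $3/7$, the policy returned after $T$ episodes has suboptimality greater than $\frac1{128}H\sigma\sqrt{d\ln N/T}$.
\item[(b)] Suppose $\sqrt N\ge64T$. Then estimation is off-policy, and
\[
\Reg(T)\ge\tfrac5{512}H(d\sigma^2\ln N)^{1/3}T^{2/3}.
\]
\end{enumerate}
\end{theorem}

By part (a), for $\eps\le H/256$, success probability $2/3$ requires $\Omega(dH^2\sigma^2\ln|\Hcal|/\eps^2)$ trajectories. In part (b) we can take $\ln|\Hcal|=O(\ln T)$, so no bound that is polynomial in $\ln|\Hcal|$ can have an exponent of $T$ below $2/3$. The proof is in Appendix~\ref{app:lower}.

\subsection{Proof of Theorem~\ref{thm:finite} and Theorem~\ref{thm:rkhs}}

\paragraph{Notation.}
For a distribution $p$ on $\Gcal$, with $f$ and $g$ drawn independently, let
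\[
S_h(p)=\E_{f,g\sim p}\big[\Ecal_h(g,f)^2\big],\qquad S(p)=\frac1H\sum_{h\in[H]}S_h(p).
\]
The factorization \eqref{eq:factor} enters only through the following \emph{decoupling inequality}:
\begin{equation}
\label{eq:decouple}
\sum_{h\in[H]}\E_{f\sim p}[\Ecal_h(f,f)]\le\sqrt{DH}\,\big(\sqrt{S(p)}+6\rho\big)\qquad\text{for every distribution $p$ on }\Gcal.
\end{equation}
We first state the two lemmas that imply the theorems.

\begin{lemma}[Main lemma]
\label{lem:main}
Suppose that \eqref{eq:telescope}, \eqref{eq:decouple} and Assumption~\ref{ass:moment} hold, that $\Gcal$ is $\rho$-realizable, and that $D\ge H$. With the parameters \eqref{eq:params}, we have $\E\Delta(\widehat f)\le23\rho\sqrt{DH}$. If estimation is on-policy, the expected regret of the entire run equals $\ntot\,\E\Delta(\widehat f)$.
\end{lemma}

\begin{lemma}[Decoupling]
\label{lem:decouple}
In the setting of Theorem~\ref{thm:finite} or of Theorem~\ref{thm:rkhs}, inequality \eqref{eq:decouple} holds with the value of $D$ given there.
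\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:finite} and~\ref{thm:rkhs}]
Inequality \eqref{eq:decouple} holds by Lemma~\ref{lem:decouple}, and it remains true when $D$ increases. Now apply Lemma~\ref{lem:main}. The number of trajectories was computed in \eqref{eq:ntot}.
\end{proof}

We turn to the main lemma. The key step is that the random batch size converts a squared error into a rejection probability.

\begin{lemma}[Rejection probability]
\label{lem:test}
Fix $g\in\Gcal$. Condition on the history before round $k$ and on $(f_k,h_k)$, and let $e=\Ecal_{h_k}(g,f_k)$.
\begin{enumerate}
\item[(a)] If $e\le\rho$, then $g$ is rejected with probability at most $\exp(-b/8)$.
\item[(b)] In all cases, $g$ is rejected with probability at least $(e^2-25\rho^2)/(100\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition also on $n_k=n$. Call a block \emph{inaccurate} if its average of $\ell_{f_k}(\cdot,g)$ differs from the expectation by at least $2\sigma/\sqrt n$. The blocks are independent. By Chebyshev's inequality, each is inaccurate with probability at most $1/4$.

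(a) Since $e\le\rho\le\sigma/\sqrt n$, only inaccurate blocks can flag $g$. By Hoeffding's inequality, at least $b/2$ blocks are inaccurate with probability at most $\exp(-b/8)$.

(b) Suppose $n\ge25\sigma^2/e^2$, that is, $e\ge5\sigma/\sqrt n$. Then every accurate block flags $g$. By Markov's inequality, more than $b/2$ blocks are inaccurate with probability at most $1/2$. So $g$ is rejected with probability at least $1/2$.

It remains to average over $n_k$. The claim is trivial if $e\le5\rho$. Otherwise $5\rho<e\le\sigma$, so $25\le25\sigma^2/e^2<m$. Let $n$ be the least power of two with $n\ge25\sigma^2/e^2$. Then $n\le m$ and $n<50\sigma^2/e^2$. The rejection probability is therefore at least
\[
\frac12\PP(n_k\ge n)=\frac1{2n}\ge\frac{e^2}{100\sigma^2}.\qedhere
\]
\end{proof}

We will apply part (a) only to $g^\circ$, and part (b) only on average over $g$. No union bound over $\Gcal$ is needed, which is why the batches can be so small.

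Define the \emph{protected run} as the variant of Algorithm~\ref{alg:main} that keeps $g^\circ$ even when it is rejected. This is only a device for the analysis. In the protected run we have $g^\circ\in G_{k+1}\subseteq G_k$ for all $k$. Let
\[
\kappa_k:=p_k(G_k\setminus G_{k+1})
\]
be the mass that it removes in round $k$.

\begin{lemma}[Optimism]
\label{lem:optimism}
In the protected run, with probability one,
\[
\sum_{k\in[K]}\Big(V_{g^\circ}-\E_{g\sim p_k}[V_g]+\frac{\kappa_k}\eta\Big)\le\frac L\eta+\eta H^2K.
\]
\end{lemma}

\begin{proof}
Let $Z_k=\sum_{g\in G_k}\exp(\eta kV_g)$. We have $0\le\eta V_g\le\eta H\le1$, and $1\le\exp(x)\le1+x+x^2$ for $x\in[0,1]$. Hence
\[
\frac{Z_{k+1}}{Z_k}=\E_{g\sim p_k}\big[\exp(\eta V_g)\one\{g\in G_{k+1}\}\big]\le1+\eta\,\E_{g\sim p_k}[V_g]+\eta^2H^2-\kappa_k.
\]
Take logarithms, use $\ln(1+x)\le x$, and sum over $k$. This gives
\[
\ln Z_K-\ln Z_0\le\sum_{k\in[K]}\big(\eta\,\E_{g\sim p_k}[V_g]-\kappa_k\big)+\eta^2H^2K.
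\]
The claim follows from $\ln Z_0\le L$ and $\ln Z_K\ge\eta KV_{g^\circ}$.
\end{proof}

The removed mass $\kappa_k$ now pays for the Bellman error of round $k$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $\xi=\rho\sqrt{DH}$. From \eqref{eq:params}, $\sigma\ge1$ and $D\ge H$, we have
\begin{equation}
\label{eq:arith}
\frac L{\eta K}=5\xi,\qquad25\eta\sigma^2DH=5\xi,\qquad\eta H^2\le\frac\xi5,\qquad\rho\le\xi,\qquad\frac HK\le\xi.
\end{equation}
Consider first the protected run. Let $\bar\kappa_k$ be the expectation of $\kappa_k$ given the history before round $k$. Lemma~\ref{lem:test}(b) bounds from below the probability that a given $g\in G_k$ is removed. This includes $g=g^\circ$, for which the bound is negative. Averaging over $g\sim p_k$, $f_k\sim p_k$ and $h_k$ gives
\[
S(p_k)\le100\sigma^2\bar\kappa_k+25\rho^2.
\]
Combine this with \eqref{eq:telescope} and \eqref{eq:decouple}, and apply the AM--GM inequality:
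\begin{align*}
\E_{f\sim p_k}\big[V_f-V^{\pi_f}\big]&\le10\sigma\sqrt{DH\bar\kappa_k}+11\xi\\
&\le\frac{\bar\kappa_k}\eta+25\eta\sigma^2DH+11\xi=\frac{\bar\kappa_k}\eta+16\xi.
\end{align*}
Since $\Delta(f)\le\rho+(V_{g^\circ}-V_f)+(V_f-V^{\pi_f})$, we obtain
\[
\E\Delta(f_k)\le17\xi+\E\Big[V_{g^\circ}-\E_{g\sim p_k}[V_g]+\frac{\kappa_k}\eta\Big].
\]
Average over $k$, and use Lemma~\ref{lem:optimism} and \eqref{eq:arith}. In the protected run this yields $\E\Delta(\widehat f)\le22.2\,\xi$.

Now couple the actual and protected runs so that they agree until $g^\circ$ is first rejected. By Lemma~\ref{lem:test}(a), such a rejection occurs with probability at most $K\exp(-b/8)\le1/(4K)$. Since $0\le\Delta\le H$, the actual run satisfies
\[
\E\Delta(\widehat f)\le22.2\,\xi+\frac H{4K}\le23\xi.
\]

Finally, suppose estimation is on-policy. Round $k$ then consists of $bn_k$ episodes of $\pi_{f_k}$. As $n_k$ is independent of $f_k$, the expected regret of the run is
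\[
\sum_{k\in[K]}b\,\E[n_k]\,\E\Delta(f_k)=\ntot\,\E\Delta(\widehat f).\qedhere
\]
\end{proof}

It remains to prove Lemma~\ref{lem:decouple}. We reduce the RKHS case to finite rank by a greedy argument, similar to the elliptical cover of \citet{du2021}.

\begin{lemma}[Approximating subspaces]
\label{lem:subspace}
Let $(\Ycal_h)$ be a finite family of nonempty subsets of a Hilbert space. Let $\lambda>0$, and let $n\ge1$ be an integer with $n\ge\sum_h\gamma_n(\lambda;\Ycal_h)$. Then there are subspaces $U_h$ with $\sum_h\dim U_h\le n$ such that every point of $\Ycal_h$ is within distance $\sqrt{2\lambda}$ of $U_h$.
\end{lemma}

\begin{proof}
Fix $h$. For as long as possible, choose points $x_1,x_2,\ldots\in\Ycal_h$, each at distance greater than $\sqrt{2\lambda}$ from the span of its predecessors. Let $t_h\le\infty$ be the number of points chosen, and let $U_h$ be their span.

The operator $\Sigma_i=\lambda I+\sum_{j<i}x_jx_j^\top$ preserves the span of $x_1,\dots,x_{i-1}$, and equals $\lambda I$ on its orthogonal complement. Thus $\|x_i\|^2_{\Sigma_i^{-1}}>2$. By the matrix determinant lemma, each chosen point multiplies $\det(\Sigma_i/\lambda)$ by more than $3$. Adding further points never decreases the determinant, so
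\[
n\ge\sum_h\gamma_n(\lambda;\Ycal_h)\ge(\ln3)\sum_h\min\{t_h,n\}.
\]
Since $\ln3>1$, every $t_h$ is less than $n$, and $\sum_ht_h\le n$. The distance bound holds because the selection stopped.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
In the finite-dimensional case let $U_h=\R^d$. In the RKHS case, take $U_h$ from Lemma~\ref{lem:subspace} with $\Ycal_h=\Xcal_h$, $\lambda=\rho^2/B_W^2$ and $n=\widetilde\gamma(\lambda;\Xcal)$. In both cases the dimensions $t_h=\dim U_h$ satisfy $\sum_ht_h\le D$.

Fix $h$. Let $w(g)$ and $x(f)$ be the orthogonal projections onto $U_h$ of $W_h(g)-W_h(f^\star)$ and $X_h(f)$. Put $A(g,f)=|\langle w(g),x(f)\rangle|$. Then
\begin{equation}
\label{eq:approx}
|A(g,f)-\Ecal_h(g,f)|\le3\rho.
\end{equation}
Indeed, the difference is zero in the first case, and at most $2B_W\sqrt{2\lambda}=2\sqrt2\rho$ in the second.

Let $\Sigma=\E_{f\sim p}[x(f)x(f)^\top]$, with pseudoinverse $\Sigma^+$. For $f$ in the support of $p$, the vector $x(f)$ lies in the range of $\Sigma$, so $A(f,f)\le\|w(f)\|_\Sigma\|x(f)\|_{\Sigma^+}$. Moreover,
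\[
\E_{f\sim p}\|x(f)\|^2_{\Sigma^+}=\operatorname{rank}\Sigma\le t_h,\qquad\E_{g\sim p}\|w(g)\|_\Sigma^2=\E_{f,g\sim p}[A(g,f)^2].
\]
By Cauchy--Schwarz, $\E A(f,f)\le\sqrt{t_h\,\E A(g,f)^2}$. Applying \eqref{eq:approx} on both sides gives
\[
\E_{f\sim p}[\Ecal_h(f,f)]\le3\rho+\sqrt{t_h}\big(\sqrt{S_h(p)}+3\rho\big).
\]
Now sum over $h$, using $H\le\sqrt{DH}$, $\sum_h\sqrt{t_h}\le\sqrt{DH}$ and $\sum_h\sqrt{t_hS_h(p)}\le\sqrt{DH\,S(p)}$.
\end{proof}

\subsection{Corollaries for Particular Models}
\label{sec:models}

In this subsection every $Q_{h,f}$ takes values in $[0,H]$. We use the discrepancies
\begin{align*}
\ell^Q(o_h,g)&=Q_{h,g}(s_h,a_h)-r_h-V_{h+1,g}(s_{h+1}),\\
\ell^V(o_h,g)&=|\Acal|\,\one\{a_h=\pi_g(s_h)\}\,\ell^Q(o_h,g).
\end{align*}
The first is used on-policy, and the second with $\piest$ uniform on a finite set $\Acal$. A realizable class has \emph{$Q$-Bellman rank} or \emph{$V$-Bellman rank} $d$ if the expectation of the corresponding discrepancy under $\mu_{f;h}$, as a matrix indexed by $(g,f)$, has rank at most $d$ for every $h$. In both cases the row of $f^\star$ is zero and \eqref{eq:dominate} is an equality, so we have a Bilinear Class of rank $d$.

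\subsubsection{Finite Bellman Rank and Low Occupancy Complexity}

\begin{corollary}
\label{cor:rank}
Let $\Hcal$ be finite and realizable.
\begin{enumerate}
\item[(a)] For $Q$-Bellman rank $d$, an $\eps$-optimal policy can be found with probability $1-\delta$ from $\widetilde O(dH^4\ln|\Hcal|/\eps^2)$ trajectories. One can also achieve $\Reg(T)=\widetilde O(H^2\sqrt{dT\ln|\Hcal|})$.
\item[(b)] For $V$-Bellman rank $d$, an $\eps$-optimal policy can be found with probability $1-\delta$ from $\widetilde O(dH^4|\Acal|\ln|\Hcal|/\eps^2)$ trajectories.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $|\ell^Q|\le H+1$. Under a uniform action, the indicator in $\ell^V$ equals one with probability $1/|\Acal|$. Apply Corollary~\ref{cor:finite} with $\sigma=H+1$ and $\sigma=(H+1)\sqrt{|\Acal|}$, respectively.
\end{proof}

Part (a) covers the low occupancy complexity model of \citet{du2021}, in which the state-action distributions of the policies $\pi_f$ span a space of dimension $d$ at each step. Part (b) covers Block MDPs and low-rank MDPs with unknown features.

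\subsubsection{Linear $Q^\star/V^\star$}

This model illustrates the use of Definition~\ref{def:cover}. Here $Q_h^\star=\langle w_h^\star,\phi\rangle$ and $V_h^\star=\langle\theta_h^\star,\psi\rangle$, for known features $\phi(s,a)$ and $\psi(s)$. The class is $\Hcal=\prod_h\Hcal_h$. The set $\Hcal_h$ consists of the pairs $(w,\theta)$ of norm at most $B$ with $\langle w,\phi\rangle\in[0,H]$ and $\max_a\langle w,\phi(s,a)\rangle=\langle\theta,\psi(s)\rangle$ for all $s$. Assuming realizability, this is an on-policy Bilinear Class for $\ell^Q$, with
\[
W_h(g)=[w_h,\theta_{h+1}],\qquad X_h(f)=\E_{\pi_f}[\phi(s_h,a_h),-\psi(s_{h+1})].
\]

\begin{corollary}
\label{cor:linear}
Let $\Phi=\{\phi(s,a)\}$ lie in the unit ball of a Hilbert space. For the linear $Q^\star/V^\star$ model, Theorem~\ref{thm:rkhs} applies with $\sigma=H+1$, $B_W=\sqrt2B$ and
\[
L=\Big\lceil H\,\widetilde\gamma\big(\rho^2/(128B^2);\Phi\big)\ln(1+8B/\rho)\Big\rceil.
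\]
If $[\phi,\psi]\in\R^d$, an $\eps$-optimal policy can be found with probability $1-\delta$ from $\widetilde O(d^2H^5/\eps^2)$ trajectories.
\end{corollary}

The proof is in Appendix~\ref{app:proofs}. The corresponding bound of \citet{du2021} is $\widetilde O(d^3H^6/\eps^2)$. We do not claim an improvement over algorithms specialized to finite-dimensional linear models, such as that of \citet{liu2025a}.

\section{Extension to Low Eluder Dimension}
\label{sec:eluder}

Lemma~\ref{lem:main} does not use the factorization \eqref{eq:factor}. We can therefore replace it by the following condition.

\begin{definition}
For $\omega>0$, let $\dim(\omega)$ be the largest $n$ for which there exist $h\in[H]$, $u\ge\omega$ and $f_1,g_1,\dots,f_n,g_n\in\Hcal$ such that, for every $t\le n$,
\[
\Ecal_h(g_t,f_t)>u\qquad\text{and}\qquad\sum_{s<t}\Ecal_h(g_t,f_s)^2\le u^2.
\]
\end{definition}

For $\ell^Q$ and $\ell^V$, this is the $Q$-type and the $V$-type Bellman eluder dimension of \citet{jin2021}, taken with respect to the distributions induced by the greedy policies.

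\begin{theorem}
\label{thm:eluder}
Suppose that \eqref{eq:dominate} and Assumption~\ref{ass:moment} hold, and that $\Gcal$ is $\rho$-realizable. Let $d\ge1$ be an integer, put $\omega=\rho\sqrt d\,(1+\ln m)$, and assume $\dim(\omega)\le d$. With $D=dH(1+\ln m)^2$ and the parameters \eqref{eq:params}, Algorithm~\ref{alg:main} satisfies
\[
\E\Delta(\widehat f)\le23H\omega=23H\sigma(1+\ln m)\sqrt{d/m}.
\]
If estimation is on-policy, the expected regret of the entire run is at most $\ntot$ times this bound.
\end{theorem}

For a finite realizable class, Lemma~\ref{lem:boost} then gives the sample complexities of Corollary~\ref{cor:rank}, with $d$ replaced by the Bellman eluder dimension at scale $c\eps/H$. The previous bounds without completeness are quadratic in this dimension \citep{jin2021}. Decoupling inequalities for the eluder dimension are known \citep{foster2021}; we give a direct proof of the form we need.

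\begin{proof}
Since $\rho\sqrt{DH}=H\omega$, it suffices by Lemma~\ref{lem:main} to verify \eqref{eq:decouple}. Fix $p$, $h$ and $u\ge\omega$. Let $q$ be the $p$-probability of the event $\Ecal_h(f,f)>u$, and suppose $q>0$. Draw $f_1,\dots,f_{2d}$ independently from $p$ conditioned on this event.

Call an index $t$ \emph{light} if $\sum_{s<t}\Ecal_h(f_t,f_s)^2\le u^2$. The light indices, with $g_t=f_t$, form a sequence as in the definition of $\dim(\omega)$. So at least $d$ indices are not light. On the other hand, $\E\,\Ecal_h(f_t,f_s)^2\le S_h(p)/q^2$ for $s\ne t$. Markov's inequality gives
\[
d\le\sum_{t=1}^{2d}\frac{(t-1)S_h(p)}{q^2u^2}\le\frac{2d^2S_h(p)}{q^2u^2},
\]
and hence $q\le\sqrt{2dS_h(p)}/u$.

We have $\Ecal_h\le\sigma$ and $\sigma/\omega\le\sqrt m$. Integrating the tail bound over $\omega\le u\le\sigma$ yields
\[
\E_{f\sim p}[\Ecal_h(f,f)]\le\omega+\tfrac12\sqrt{2dS_h(p)}\,\ln m.
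\]
The sum over $h$ is at most $H\omega+H\sqrt{dS(p)}\,\ln m\le\sqrt{DH}\,(\rho+\sqrt{S(p)})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined the minimax sample complexity and regret of Bilinear Classes, up to logarithmic factors. A sample complexity linear in the rank, and $\sqrt T$ regret under on-policy estimation, both hold without Bellman completeness. The algorithm achieves them by randomizing its batch size.

Several questions remain. Our regret bounds hold in expectation only, because a long batch may occasionally be spent on a poor policy. Our lower bounds use a specially chosen discrepancy, so they do not settle the optimal rates for the smaller families of low Bellman rank. We have also not treated the Generalized Bilinear Classes of \citet{du2021}, which involve discriminators and nonlinear link functions.

\appendix

\section{Proofs for Section~\ref{sec:alg}}
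\label{app:proofs}

\begin{lemma}[Boosting the confidence]
\label{lem:boost}
In the setting of Lemma~\ref{lem:main}, let $\delta\in(0,1/3)$. With probability at least $1-\delta$, one can find $f\in\Gcal$ with $\Delta(f)\le138\rho\sqrt{DH}$ from at most $c\,(\ntot+m\ln(1/\delta))\ln(1/\delta)$ trajectories.
\end{lemma}

\begin{proof}
Let $\bar\eps=23\rho\sqrt{DH}$ and $u=\lceil\log_2(2/\delta)\rceil$. Make $u$ independent runs, abandoning any run that is about to exceed $4\ntot$ trajectories. By two applications of Markov's inequality, each run finishes and has $\Delta(\widehat f)\le4\bar\eps$ with probability at least $1/2$. So some run does so with probability at least $1-\delta/2$.

Evaluate each returned policy on $\lceil m\ln(4u/\delta)\rceil$ new episodes. Returns lie in $[0,H]$, and $\bar\eps^2\ge H^2/m$. By Hoeffding's inequality, all the estimates are within $\bar\eps$ of the true values with probability at least $1-\delta/2$. On both events, the hypothesis with the highest estimate has $\Delta(f)\le6\bar\eps$.
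\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Take $\Gcal=\Hcal$ and $D=dH$.

(a) Let $m$ be the least power of two with $m\ge138^2dH^2\sigma^2/\eps^2$. Apply Lemma~\ref{lem:boost} and \eqref{eq:ntot}.

(b) If $T<L$, the trivial bound $HT$ suffices. Otherwise let $m$ be the least power of two with $m\ge T/L$, so that $T\le K<2T$. The run lasts at least $T$ episodes, and every episode has nonnegative suboptimality. So the regret of the first $T$ episodes is at most that of the entire run. By Theorem~\ref{thm:finite} and \eqref{eq:ntot},
\[
\Reg(T)\le23H\sigma\sqrt{d/m}\;\ntot\le cH\sigma\sqrt{dLT}\,\ln^2(2T).
\]

(c) If $T<d\sigma^2L$, the trivial bound again suffices. Otherwise let $m$ be the least power of two with $m\ge(d\sigma^2)^{1/3}(T/L)^{2/3}$. Then $K\le2(d\sigma^2L)^{1/3}T^{2/3}\le2T$. Run the algorithm, and follow $\pi_{\widehat f}$ in any remaining episodes. This gives
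\[
\Reg(T)\le H\ntot+23TH\sigma\sqrt{d/m}\le cH(d\sigma^2L)^{1/3}T^{2/3}\ln^2(2T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Apply Lemma~\ref{lem:subspace} to $\Phi$ with $\lambda=\rho^2/(128B^2)$. We get a subspace $U$ of dimension $t\le\widetilde\gamma(\lambda;\Phi)$ that is within $\rho/(8B)$ of every feature. Let $\Gcal_h$ be a maximal subset of $\Hcal_h$ in which the projections of the vectors $w$ onto $U$ are more than $\rho/4$ apart. By the volume bound, $|\Gcal_h|\le(1+8B/\rho)^t$.

By maximality, $\Gcal=\prod_h\Gcal_h$ contains some $g^\circ$ with
\[
\|Q_{h,g^\circ}-Q_h^\star\|_\infty\le\frac\rho4+2B\cdot\frac\rho{8B}=\frac\rho2\qquad\text{for all }h.
\]
The same bound holds for the state values. The Bellman residual of $g^\circ$ is therefore at most $\rho$ in absolute value everywhere, and $\Gcal$ is $\rho$-realizable. This proves the first claim.

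In finite dimension, take $U$ to be the whole space, so that $L=\widetilde O(dH)$. The second claim follows from Lemma~\ref{lem:boost} with $D=dH$ and $m$ of order $dH^4/\eps^2$.
\end{proof}

\section{Lower Bounds for Bilinear Classes}
\label{app:lower}

We reduce from a search problem, which we analyze by the standard second moment method. Let $\Zcal=[d]\times[N]$, write $z=(i_z,\theta_z)$ for its elements, and fix $\alpha\in(0,1]$. For $z\in\Zcal$ and $i\in[d]$, let $\nu_{z,i}$ be the following product distribution on $\{-1,1\}^N$. If $i=i_z$, coordinate $\theta_z$ has mean $\alpha$. Every other coordinate has mean zero, as does every coordinate when $i\ne i_z$. When the hidden element is $z$, a \emph{query} to $i$ returns a new sample from $\nu_{z,i}$.

\begin{lemma}[Search problem]
\label{lem:search}
Let $N\ge64^2$. Suppose an adaptive randomized procedure makes at most $d\ln N/(16\alpha^2)$ queries, and then lists at most $\sqrt N/64$ elements of $\Zcal$. Then for some hidden element $z$, the list contains $z$ with probability at most $3/8$.
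\end{lemma}

\begin{proof}
Draw in advance a sequence of answers $x^{i,1},x^{i,2},\dots$ for each index $i$. Let $\PP_z$ be the law of the experiment with hidden element $z$, and let $\PP_0$ be its law when all answers are uniform. Put $q=\lfloor\ln N/(2\alpha^2)\rfloor$ and
\[
\Lambda_{i,\theta}=\prod_{t=1}^q\big(1+\alpha x^{i,t}_\theta\big).
\]
Under $\PP_0$ these variables are independent, with mean $1$ and second moment $(1+\alpha^2)^q\le\sqrt N$.

Let $B_i$ be the event that $i$ is queried at most $q$ times, and let $C_z$ be the event that $z$ is listed. Fix $z=(i,\theta)$. The events $B_i$ and $B_i\cap C_z$ are determined by the internal randomness, the answers for indices other than $i$, and the first $q$ answers for $i$. The likelihood ratio of $\PP_z$ to $\PP_0$ on these variables is $\Lambda_z$.

The average $\bar\Lambda_i=\frac1N\sum_\theta\Lambda_{i,\theta}$ has variance at most $N^{-1/2}$ under $\PP_0$. Hence
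\[
\frac1N\sum_\theta\PP_{(i,\theta)}(B_i^c)=\E_0\big[\bar\Lambda_i\one_{B_i^c}\big]\le\PP_0(B_i^c)+N^{-1/4}.
\]
Since $q+1>\ln N/(2\alpha^2)$, at most $d/8$ indices are queried more than $q$ times. Also $N^{-1/4}\le1/8$. So the average of $\PP_z(B_{i_z}^c)$ over $z\in\Zcal$ is at most $1/4$.

Next, by Cauchy--Schwarz,
\[
\frac1{dN}\sum_z\PP_z(B_{i_z}\cap C_z)\le\frac1{dN}\sum_z\E_0[\Lambda_z\one_{C_z}]\le\Big(\sqrt N\cdot\frac{\sqrt N}{64\,dN}\Big)^{1/2}\le\frac18.
\]
Adding the two bounds, the average of $\PP_z(C_z)$ is at most $3/8$.
\end{proof}

\paragraph{The hypothesis class.}
Both constructions have one MDP $\Mcal_z$ for each $z\in\Zcal$, a parameter $\beta\in(0,1/2]$, and $\alpha=2\beta/\sigma$. We take $\Hcal=\Zcal$, where hypothesis $g$ specifies the optimal value functions of $\Mcal_g$. Thus $f^\star=z$ in $\Mcal_z$. (To write $\Hcal$ as a product over steps, as in \citet{du2021}, take one factor equal to $\Zcal$ and the others singletons.) In both parts of Theorem~\ref{thm:lower}, the assumptions imply $N\ge64^2$ and $N\ge d$.

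At certain steps, which we call \emph{informative}, a sample from $\mu_{f;h}$ will contain a vector $x\sim\nu_{z,i_f}$. At these steps we set
\[
\ell_f(o_h,g)=\frac\sigma2\,\one\{i_g=i_f\}\,(\alpha-x_{\theta_g}).
\]
Then $|\ell|\le\sigma$, and
\[
\Ecal_h(g,f)=\beta\,\one\{g\ne z\}\,\one\{i_g=i_f\}.
\]
So \eqref{eq:factor} holds with $W_h(g)=\beta\one\{g\ne z\}\mathbf e_{i_g}$ and $X_h(f)=\mathbf e_{i_f}$, where $\mathbf e_i$ are the standard basis vectors of $\R^d$. At all other steps we set $\ell$, $W_h$ and $X_h$ to zero. It remains to check \eqref{eq:dominate} in each construction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{Construction.} Let $\beta=\frac\sigma8\sqrt{d\ln N/T}\le\frac18$, so that $T=d\ln N/(16\alpha^2)$. The action set is $\Zcal$. In $\Mcal_z$, action $y$ at $s_0$ gives reward zero and leads to a state $(y,x)$ with $x\sim\nu_{z,i_y}$. This state is absorbing. At each of the remaining $H-1$ steps, every action gives an independent Bernoulli reward of mean $\frac12+\beta\one\{y=z\}$.

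The policy $\pi_f$ chooses $y=f$. Estimation is on-policy, and every step is informative, since $s_{h+1}$ contains $x$. The left side of \eqref{eq:dominate} is zero for $h=0$, and equals $\beta\one\{f\ne z\}=\Ecal_h(f,f)$ for $h\ge1$. So we have a Bilinear Class of rank $d$.

\emph{Reduction.} Put
\[
u=\Big\lfloor\frac1{128H\beta^2}\Big\rfloor=\Big\lfloor\frac T{2dH\sigma^2\ln N}\Big\rfloor\le\frac T4.
\]
Given a run of an algorithm for $T$ episodes, list the actions that it chooses at $s_0$ more than $u$ times. Add one action drawn from its returned policy at $s_0$. The length of the list is at most
\[
\frac T{u+1}+1\le3dH\sigma^2\ln N\le\frac{\sqrt N}{64}.
\]
Consider a simulated run, in which each vector $x$ comes from a query and all Bernoulli rewards are fair coins. By Lemma~\ref{lem:search}, there is a $z$ that the simulated run lists with probability at most $3/8$. Fix this $z$.

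We couple the simulated run with the real run in $\Mcal_z$. They share the internal randomness, the answers to queries, and the rewards for all $y\ne z$. The first $u$ episodes with $y=z$ use $u(H-1)$ Bernoulli rewards, which we draw in advance. The KL divergence of their real law from their simulated law is at most $4\beta^2uH\le1/32$. By Pinsker's inequality, they can be coupled to agree with probability at least $7/8$.

When they agree, the two runs coincide up to and including the $(u+1)$-st choice of $z$, or to the end if there is no such choice. So either both runs list $z$ or neither does. The real run therefore lists $z$ with probability at most $3/8+1/8=1/2$.

\emph{Conclusion.} Choosing $y\ne z$ costs $(H-1)\beta\ge H\beta/2$. With probability at least $1/2$, this happens in at least $3T/4$ episodes. Hence
\[
\Reg(T)\ge\tfrac3{16}H\beta T=\tfrac3{128}H\sigma\sqrt{dT\ln N}.
\]
Also, the probability that the returned policy assigns to $z$ has expectation at most $1/2$. By Markov's inequality, it is less than $7/8$ with probability at least $3/7$. In that event the suboptimality exceeds $H\beta/16=\frac1{128}H\sigma\sqrt{d\ln N/T}$.
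\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Construction.} Let $\beta=\frac12(d\sigma^2\ln N/T)^{1/3}\le\frac12$, so that $d\ln N/(16\alpha^2)=\beta T/8$. Put $H'=\lfloor H/2\rfloor\ge H/3$. The action set is $\Zcal\cup\{\mathsf{probe}\}$, and rewards are deterministic. The MDP $\Mcal_z$ is as follows.
\begin{itemize}
\item At $s_0$, an action $y\in\Zcal$ gives reward zero and leads to the state $(y,1)$.
\item At $(y,h)$, every action in $\Zcal$ gives reward $\frac12+\beta\one\{y=z,\ h\le H'\}$ and leads to $(y,h+1)$.
\item The action $\mathsf{probe}$ gives reward zero and leads to an absorbing state with no rewards. If it is taken at $(y,h)$ with $h\le H'$, that state is labeled by a vector $x\sim\nu_{z,i_y}$, and we call the probe \emph{useful}. Otherwise the state carries no label.
\end{itemize}
The policy $\pi_f$ chooses $y=f$ and never probes. Let $\piest(f)$ always probe. The informative steps are then $1\le h\le H'$. The left side of \eqref{eq:dominate} equals $\beta\one\{f\ne z\}$ at these steps and zero at the others. So we have a Bilinear Class of rank $d$.

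\emph{Reduction.} Let $n=\lfloor\beta T/8\rfloor$. Simulate the algorithm with the term $\beta$ removed from the rewards, answering useful probes by queries. Stop after $T$ episodes, or when it chooses its $(n+1)$-st useful probe, whichever comes first. List all elements of $\Zcal$ chosen at $s_0$ so far. There are at most $T\le\sqrt N/64$ of them. By Lemma~\ref{lem:search}, some $z$ is missing from the list with probability at least $5/8$. In that event the simulation coincides, until it stops, with the real run in $\Mcal_z$ under the same randomness.

\emph{Conclusion.} No episode has total reward above $V^\star$. An episode with a useful probe falls short by at least $(H-H')/2\ge H/4$. An episode that does not start with $z$ falls short by at least $\beta H'\ge\beta H/3$. If $z$ is missing from the list, the real run either makes at least $n+1\ge\beta T/8$ useful probes, or never starts with $z$. In both cases the total shortfall is at least $H\beta T/32$. Therefore
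\[
\Reg(T)\ge\frac58\cdot\frac{H\beta T}{32}=\frac5{512}H(d\sigma^2\ln N)^{1/3}T^{2/3}.\qedhere
\]
\end{proof}

\end{document}
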